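# On Monotone Layered Models: A Bounded-Width Hierarchy, and No Monotone Barrington Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether layers can make up for width when negation is not available. For every fixed k ≥ 2, a monotone circuit with k gates per layer, which may read its inputs at any layer, needs $2^{\Omega(n^{1/(k-1)})}$ layers to compute majority. The exponent is optimal up to a factor log n. Hence Barrington's theorem has no monotone analogue: mBWBP ≠ mNC¹. This answers a question of Grigni and Sipser. We also show that, for every fixed k, monotone circuits of width k+1 can be exponentially smaller than those of width k.

The hierarchy extends to layered threshold networks with nonnegative weights. For every fixed k ≥ 1, an explicit map with n inputs and n+1 outputs takes O(n) layers at width n+k+1, but $2^{\Omega(n^{1/(k+2)})}$ layers at width n+k.

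## 1 Introduction

A layered machine can be enlarged by adding layers or by widening them. [Ho, 1989] compared the two for threshold neurons, argued in favor of width, and asked whether multi-layered machines have time and space hierarchies. His universal narrow machine uses n neurons in each layer to carry the input, and one more for each output. It may need exponentially many layers. What do a second, a third and a kth extra neuron buy?

When negative weights are allowed, a few extra neurons go a long way. By [Barrington, 1989], a fixed number of them can evaluate every polynomial-size formula in polynomially many layers. [Grigni and Sipser, 1992] asked whether this theorem holds without negation. In their terms, the question is whether mBWBP, the class of polynomial-size monotone branching programs of bounded width, equals mNC¹, the class of polynomial-size monotone formulas. They gave an Ω(n²) size bound for majority, and showed that Barrington's gadget has no monotone version. To our knowledge the question has remained open.

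We answer it negatively and prove the following. Here k is fixed, except where stated otherwise.

1. Monotone circuits of width k ≥ 2 need $2^{\Omega(n^{1/(k-1)})}$ layers for majority, and $2^{O(n^{1/(k-1)}\log n)}$ layers suffice. If the width may grow, polynomial size requires width (1−o(1)) log n / log log n.
2. For each k ≥ 1, some function has monotone circuits of width k+1 and linear size, but needs $2^{\Omega(n^{1/(k+1)})}$ layers at width k.
3. In Ho's model with nonnegative weights and n+1 outputs, there is an exponential gap between widths n+k and n+k+1, for each k ≥ 1.
4. In the same setting, a 2-layer machine of width below 2n can need $2^{\Omega(n^{1/k})}$ layers when its width is cut to n+k, for each k ≥ 2.

The closest earlier results bound the depth instead of the width. [Klawe et al., 1984] proved a depth hierarchy for monotone formulas, and [Boppana, 1986] proved the analogue of our majority bound for depth k. For monotone *arithmetic* circuits, [Arvind et al., 2009] separated width 2k from width k. Branching programs that preserve a *total* order on a constant number of states lie in AC⁰ [Doron et al., 2021]. Our machines do not (Example 2). The monotone trade-offs of [de Rezende et al., 2024] and [Göös et al., 2024] are between size and depth. For ReLU networks with signed weights, width can be replaced by depth cheaply, up to approximation [Vardi et al., 2022].

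Our proof starts from one observation: two comparable states with the same number of ones are equal. We therefore study stretches of a computation in which the number of active gates stays in an interval, and we use induction on the length of the interval. The new step is Lemma 3. Around it we use known ideas: the branching count of the monotone switching lemma [Berg and Ulfberg, 1999; Jukna, 1999], iterated random restrictions [Håstad, 1986], and the comparison of light accepted inputs with heavy rejected ones [Yao, 1989; Håstad and Goldmann, 1991].

## 2 Monotone Layered Models

Binary vectors are ordered coordinatewise. We write |v| for the number of ones in v, $\bar v$ for its complement, and **0**, **1** for the constant vectors. Logarithms are binary.

**Definition** A *monotone program* with n inputs, k registers, t layers and fan-in r ≥ 1 is a sequence of maps

$$\varphi_1,\ldots,\varphi_t:\{0,1\}^k\times\{0,1\}^n\to\{0,1\}^k,$$

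where

1. each $\varphi_i$ is nondecreasing in all its arguments;
2. each $\varphi_i$ depends on at most r of the n inputs;
3. $\varphi_1$ does not depend on the registers.

On input x, its states are $v_0=\mathbf 0$ and $v_i=\varphi_i(v_{i-1},x)$. It *accepts* x if the first register of $v_t$ is 1, and *rejects* x otherwise.

**Example 1** A *monotone circuit of width k* has at most k binary AND and OR gates in each layer. A gate may read the previous layer, the inputs and constants. This is a monotone program with k registers and fan-in 2k.

A *monotone branching program of width k* is a levelled directed graph with at most k nodes per level. Its edges join consecutive levels and are labelled by variables or by 1. It accepts if a path of true edges joins its source to its sink. We can store the reachable nodes of two consecutive levels and process one edge per layer. This gives a monotone program with 2k registers, fan-in 1, and a number of layers linear in the size of the graph.

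**Example 2** Set two registers (u,v) to (1,0). For i = 1,…,n, replace them by

$$(uy_i\vee vx_i,\;\; ux_i\vee vy_i).$$

On inputs with $y=\bar x$, this monotone program computes the parity of x. So monotone programs with two registers cannot in general be simulated by polynomial-size circuits of constant depth.

We first record the upper bounds. Formulas have AND and OR gates of unbounded fan-in. The construction in (b) is that of [Klawe et al., 1984].

**Lemma 1** *(a) A monotone formula of depth D with L nodes can be evaluated by a monotone circuit of width D with at most 2L layers.*

*(b) For fixed D ≥ 2, each function "|x| ≥ θ" of n variables has a monotone formula of depth D with $2^{O(n^{1/(D-1)}\log n)}$ nodes. Its levels alternate, and its bottom level may be chosen to consist of ANDs.*

Proof. (a) Use one register for each level. To evaluate a gate, set its register to the neutral constant, then evaluate its children in turn and combine each result with the register. This costs one layer per gate and one per edge.

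(b) Put $b=\lceil n^{1/(D-1)}\rceil$ and pad the input with zeros to length $b^{D-1}$. We claim that thresholds of $b^j$ variables have formulas of depth j+1 with either kind of top gate. This is clear for j = 0. For j > 0, split the variables into b equal blocks. Take the OR, over all tuples with $\theta_1+\cdots+\theta_b=\theta$, of the AND of the conditions "block i has at least $\theta_i$ ones". Use formulas with a top AND for these conditions, and merge adjacent ANDs. Duality gives the other top gate. Each of the D−1 steps multiplies the size by $2^{O(b\log n)}$. □

We now turn to lower bounds. Fix a monotone program. The *run of x from (a,u)* is the sequence $v_a=u$, $v_i=\varphi_i(v_{i-1},x)$ for a < i ≤ t. Each of its states is nondecreasing in u and x.

**Definition** Let 0 ≤ a < b ≤ t, let u, v be states, and let H be a possibly empty interval of integers in {0,…,k}. The *corridor* F(a,u,b,v,H) is the set of inputs whose run from (a,u) satisfies

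$$|v_i|\in H\ \text{ for } a<i<b,\qquad v_b=v.$$

Its *thickness* is the number of elements of H.

The number of corridors of any given thickness is at most $t^24^k(k+1)$, and hence at most

$$N=t^2\,8^k.$$

Corridors are *convex*: if x ≤ y ≤ z and x, z belong to a corridor, then so does y. Indeed, the run of y lies between the other two runs.

We say that the program satisfies

- **Min(j,d)** if every minimal element of every corridor of thickness j has at most d ones;
- **Max(j,d)** if every maximal element of every corridor of thickness j has at most d zeros.

A *restriction* fixes some inputs and leaves a program on the free inputs. The *dual* program has the maps $\overline{\varphi_i(\bar v,\bar x)}$. It computes the dual function $\overline{f(\bar x)}$, and passing to it exchanges Min and Max. Both operations preserve k, t and r.

**Lemma 2** *Every monotone program of fan-in r satisfies Min(0,r) and Max(0,r). Each property Min(j,d) or Max(j,d) is preserved by restrictions.*

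Proof. A nonempty corridor of thickness 0 has b = a+1, so membership depends on at most r inputs. This proves the first statement.

Suppose Min(j,d) holds. Let x lie in a corridor F of thickness j and agree with the restriction. Choose a minimal element z ≤ x of F. Let z′ agree with z on the free inputs and with x on the others. Then z ≤ z′ ≤ x, so z′ ∈ F by convexity, and z′ has at most d free ones. If x is minimal in the restricted corridor, then x = z′. The proof for Max is dual. □

**Lemma 3** *Let 0 ≤ j ≤ k and d ≥ 1. If a monotone program satisfies Min(j,d), then every corridor of thickness j+1 has at most $d^m$ maximal elements with exactly m zeros.*

Proof. Let F = F(a,u,b,v,H) have thickness j+1, and let l be the least element of H. To each x ∉ F we assign a set K(x) of at most d positions, all of which are 1 in x, such that

$$\text{every } y\in F \text{ with } y\le x \text{ has a zero in } K(x). \tag{1}$$

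Let $(v_i)$ be the run of x from (a,u). Define two times.

- Let c be the least i with a < i < b and $|v_i|\notin H$. If there is none, let c = b.
- Let s be the greatest i with a < i < c and $|v_i|=l$. If there is none, let s = a.

Then x belongs to the corridor

$$F'=F(s,v_s,c,v_c,H\setminus\{l\}),$$

which has thickness j. Choose a minimal element z ≤ x of F′, and let K(x) be its set of ones. By hypothesis K(x) has at most d elements.

To prove (1), take y ∈ F with y ≤ x, and let $(v'_i)$ be its run from (a,u). Then $v'_i\le v_i$ for all i.

The two runs agree at time s. This is clear if s = a. Otherwise $|v'_s|\ge l=|v_s|$, because y ∈ F. Together with $v'_s\le v_s$, this gives $v'_s=v_s$.

The two runs differ at time c. If c < b, then $|v'_c|\in H$ and $|v_c|\notin H$. If c = b, then $v'_c=v$, while $v_c\ne v$ because x ∉ F.

Hence y ∉ F′. Since z and x lie in the convex set F′, we cannot have z ≤ y. This proves (1).

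Now let y be a maximal element of F with m zeros. Start with x = **1**. As long as x is strictly above y, maximality gives x ∉ F. By (1), we can switch off a position of K(x) and stay above or equal to y. After m steps we reach y. Each step has at most d choices, and the choices determine y. □

**Lemma 4** *Suppose a monotone program satisfies Min(j,d), where j ≤ k and d ≥ 1. Let S be a random set of inputs that contains any given m inputs with probability at most $(2d)^{-m}$. Fix all inputs outside S to 1. Then, for every integer e ≥ 0, the restricted program fails Max(j+1,e) with probability at most $N2^{-e}$.*

Proof. The inputs that agree with the restriction form an upward closed set. So a maximal element of a restricted corridor is a maximal element of the original corridor, and all its zeros lie in S. By Lemma 3, the failure probability is at most

$$N\sum_{m>e}d^m(2d)^{-m}=N2^{-e}.\qquad\square$$

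Let $T_{D,q}$ be the complete q-ary tree with D alternating levels of AND and OR gates, with ANDs at the bottom. Its leaves are $q^D$ distinct variables.

**Theorem 5** *Let k ≥ 1 and q ≥ 2. If a monotone program with k registers, t layers and fan-in at most q/2 computes $T_{k+1,q}$ or its dual, then*

$$\log t\ \ge\ \frac{q-1}{4}-\frac{3k}{2}.$$

Proof. By duality we may assume that it computes $T_{k+1,q}$. Put d = ⌊q/2⌋. It is enough to show $N\ge 2^d$, so suppose $N<2^d$.

For j = 0,…,k we construct a program, with the same k and t, that computes $T_{k+1-j,q}$ and satisfies Min(j,d). Lemma 2 gives the case j = 0.

Given the program for some j < k, choose one variable uniformly and independently from each bottom AND. Fix all other variables to 1. Any m given variables stay free with probability at most $q^{-m}\le(2d)^{-m}$. By Lemma 4, some choice yields Max(j+1,d). The restricted program computes the dual of $T_{k-j,q}$. Its dual is the program for j+1.

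The last program computes the AND of q variables and satisfies Min(k,d). Let $(v_i)$ be its states on input **1**, and let s < t be the last time at which the state is **0**. Then **1** belongs to the corridor $F(s,\mathbf 0,t,v_t,\{1,\ldots,k\})$, of thickness k. This corridor contains an input z with at most d < q ones.

The actual state of the program on z at time s is at least **0**. By monotonicity its final state is at least $v_t$. So the program accepts z, a contradiction. □

**Corollary 6** *Fix k ≥ 1 and let $n=q^{k+1}$. The function $T_{k+1,q}$ has a monotone circuit of width k+1 with O(n) layers. Every monotone circuit of width k for it has $2^{\Omega(n^{1/(k+1)})}$ layers.*

Proof. Apply Lemma 1(a), and apply Theorem 5 for q ≥ 4k. □

For majority we use Min and Max together. A *d-decision list* is a sequence of conjunctions of at most d literals, each labelled 0 or 1. Every input must satisfy one of them, and the first one it satisfies gives the value.

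**Lemma 7** *If a monotone program with k registers satisfies Min(k−1,d) and Max(k−1,d), then the function f that it computes has a d-decision list.*

Proof. If f(x) = 1, let s(x) be the greatest s such that the run of x from (s,**0**) accepts. If f(x) = 0, let s(x) be the greatest s such that the run of x from (s,**1**) rejects. In both cases s = 0 qualifies, since $\varphi_1$ ignores the registers, and s = t does not.

We find a conjunction $C_x$ of at most d literals, true on x, such that

$$C_x(y)=1 \text{ and } f(y)\ne f(x)\quad\Longrightarrow\quad s(y)>s(x). \tag{2}$$

By duality, assume f(x) = 1. Let $(v_i)$ be the run of x from (s(x),**0**). By the choice of s(x), it never returns to **0**. Let c be the first time at which it reaches **1**, or c = t if it never does. Then x belongs to

$$F(s(x),\mathbf 0,c,v_c,\{1,\ldots,k-1\}).$$

Take a minimal element z ≤ x of this corridor, and let $C_x$ be the AND of the variables that are 1 in z.

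If $C_x(y)=1$, then y ≥ z, so the actual state on y at time c is at least $v_c$. Suppose also f(y) = 0. Since $v_t$ is accepting, we must have c < t, and therefore $v_c=\mathbf 1$. So the run of y from (c,**1**) rejects, and s(y) ≥ c > s(x). This proves (2).

List all the $C_x$, labelled f(x), in order of nonincreasing s(x). An input y satisfies $C_y$, so the first conjunction $C_x$ that it satisfies has s(x) ≥ s(y). By (2), its label is f(y). □

A *p-random restriction* independently leaves each input free with probability p, and otherwise fixes it to a uniform bit.

**Theorem 8** *Let f be computed by a monotone program with n inputs, k ≥ 2 registers, t layers and fan-in r. Put*

$$d=\lceil 2\log t+\log n\rceil+4k+2,\qquad p=\frac{1}{4r(4d)^{k-2}}.$$

*With probability greater than 1 − 1/(4n), a p-random restriction of f has a d-decision list.*

Proof. Suppose a program satisfies Min(j,e) and Max(j,e), and apply a (1/(4e))-random restriction. First reveal the inputs fixed to 0. By Lemma 2, Min(j,e) still holds. Each remaining input is now independently free with probability at most 1/(2e), and is otherwise fixed to 1. By Lemma 4, Max(j+1,d) fails with probability at most $N2^{-d}$. Dually, the same bound holds for Min(j+1,d).

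Start from Min(0,r) and Max(0,r). Apply this step once with e = r, and then k−2 times with e = d. The combined restriction is p-random. Since $2^d\ge 8knN$, the total failure probability is at most

$$2(k-1)N2^{-d}<\frac1{4n}.$$

If no step fails, Lemma 7 applies. □

Let $\mathrm{MAJ}_n(x)=1$ when |x| ≥ n/2.

**Theorem 9** *If a monotone program with k ≥ 2 registers, t layers and fan-in r computes $\mathrm{MAJ}_n$, then, with d as in Theorem 8,*

$$n\le 8r(4d)^{k-1}.$$

Proof. With p as in Theorem 8, the claim is that pn ≤ 8d. We may assume pn ≥ 8.

By Chebyshev's inequality, a p-random restriction leaves n′ ≥ pn/2 inputs free with probability at least 1/2. Given the free set, the numbers of fixed ones and fixed zeros differ by at most one with probability at least 1/(n+1), since a middle binomial coefficient is the largest. Both events therefore hold with probability at least 1/(4n). By Theorem 8, some restriction satisfies both and leaves a function with a d-decision list.

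The first satisfiable conjunction of the list makes this function constant by fixing at most d more inputs. At that point the fixed ones and zeros differ in number by at most d+1, and at least n′−d inputs are free. So n′−d ≤ d+1. Thus pn ≤ 2n′ ≤ 4d+2 ≤ 8d. □

**Corollary 10** *(a) For fixed k ≥ 2, the least number of layers in a monotone circuit of width k for $\mathrm{MAJ}_n$ is between $2^{\Omega(n^{1/(k-1)})}$ and $2^{O(n^{1/(k-1)}\log n)}$.*

*(b) Monotone circuits of polynomial size for $\mathrm{MAJ}_n$ have width at least (1−o(1)) log n / log log n.*

*(c) Majority is not in mBWBP. Hence mBWBP ≠ mNC¹.*

Proof. Part (a) follows from Theorem 9 with r = 2k, and from Lemma 1.

For (b), we may assume 2 ≤ k ≤ log n. Then r and d are O(log n), so Theorem 9 gives log n ≤ k(log log n + O(1)).

For (c), apply Theorem 9 to the program of Example 1. Majority has monotone formulas of polynomial size and logarithmic depth [Valiant, 1984], so it lies in mNC¹. □

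Theorem 8 also limits every other function computed at small width. The *average sensitivity* of f is the expected number of positions at which flipping a uniform input changes f. The next bound has the same form as the one in [Boppana, 1997] for circuits of depth k.

**Corollary 11** *Under the hypotheses of Theorem 8, the average sensitivity of f is at most $4r(4d)^{k-1}$.*

Proof. Consider two neighboring inputs on which a d-decision list differs. Charge the pair to the input whose first satisfied conjunction comes earlier. The flipped variable must occur in that conjunction. So each input is charged at most d times, and the list has average sensitivity at most 2d.

A p-random restriction multiplies average sensitivity by p in expectation. By Theorem 8, that of f is therefore at most (2d + 1/4)/p ≤ 4d/p. □

## 3 Excitatory Connectionist Models

A threshold neuron can read all the inputs at once, and can compute majority by itself. In this section we show that the hierarchy survives nevertheless.

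**Definition** A *layered connectionist machine* [Ho, 1989] has n input neurons and t further layers. The last layer holds the outputs. Each layer in between has w neurons, and w is the *width*. A neuron has value 1 if a weighted sum of the preceding layer exceeds its threshold, and value 0 otherwise. We call the machine *excitatory* if all weights are nonnegative. Weights and thresholds may be real numbers of any size.

For a Boolean function f, let $\hat f(x)=(x,f(x))$. This map has n+1 outputs.

**Lemma 12** *If f has a monotone formula of depth D ≥ 2 with L nodes, then an excitatory machine of width n+D−1 computes $\hat f$ in at most 2L layers.*

Proof. Let n neurons copy the input from layer to layer, and follow the proof of Lemma 1(a). The bottom level needs no register. As in Ho's universal construction, $v\vee(x_1\wedge\cdots\wedge x_m)$ is a single neuron, which tests $mv+x_1+\cdots+x_m>m-1$. Likewise $v\wedge(x_1\vee\cdots\vee x_m)$ tests $mv+x_1+\cdots+x_m>m$. □

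A *threshold program* is a monotone program, of unrestricted fan-in, in which every register of every layer is set by a test

$$\ell(x)+\lambda(v)>\theta.$$

Here v is the previous state, and ℓ and λ are linear forms with nonnegative coefficients. A restriction of a threshold program is again a threshold program.

**Lemma 13** *Let k ≥ 1. If an excitatory machine of width n+k with t layers computes $\hat f$, then a threshold program with k registers and t layers computes f.*

Proof. Let E(x) be the vector of values in some layer. It is monotone in x, and the outputs are monotone functions of it. Let δ have a single one, at position i. The ith output is 1 on δ and 0 on $\bar\delta$, so $E(\delta)\not\le E(\bar\delta)$. Some neuron of the layer is therefore 1 on δ and 0 on $\bar\delta$.

Every x with $x_i=1$ is at least δ, and every x with $x_i=0$ is at most $\bar\delta$. So this neuron computes $x_i$. Thus each layer contains copies of all n inputs. Take the other neurons as the registers, padding the last layer with constants. □

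The next lemma removes the large fan-in.

**Lemma 14** *Let the inputs of f form ν disjoint arrays of size 256 × 256. Suppose that, for every $z\in\{0,1\}^\nu$, we have f(x) = g(z) whenever each array i has exactly $z_i$ all-one rows. If a threshold program with k registers and t layers computes f, then g is computed by a monotone program with k registers, t layers and fan-in $k\lceil\log(2kt)\rceil$.*

Proof. Choose a row and a column in each array, uniformly and independently. For each z, define two inputs P(z) ≤ Q(z).

- P(z) is 1 on the chosen row of each array with $z_i=1$, and 0 elsewhere.
- Q(z) is obtained from P(z) by setting all entries outside the chosen columns to 1.

In both inputs, array i has exactly $z_i$ all-one rows. So f(P(z)) = g(z) = f(Q(z)).

Consider one of the kt tests, with input form ℓ. Let $A_i$ be its total weight on array i. Let $\alpha_i$ and $\beta_i$ be its weights on the chosen row and column of that array. Number the arrays, for this test, so that $A_1\ge A_2\ge\cdots$.

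Call array i *bad* if $\alpha_i+\beta_i>A_i/2$, and *good* otherwise. The expectation of $\alpha_i+\beta_i$ is $A_i/128$. So the arrays are bad independently, each with probability at most 1/64. The probability that more than a third of the first m arrays are bad is at most $2^m64^{-m/3}=2^{-m}$.

Put $e=\lceil\log(2kt)\rceil$. Since $kt\sum_{m>e}2^{-m}\le1/2$, we can fix the rows and columns so that this happens for no test and no m > e.

For a given test, let J be the set of bad arrays among the first e. Put $\sigma_i=0$ for i ∈ J, $\sigma_i=1$ for the other bad arrays, and $\sigma_i=-1/2$ for the good arrays. Every prefix sum of the $\sigma_i$ is at most 0. With $A_{\nu+1}=0$, summation by parts gives

$$\sum_{i\notin J}(\alpha_i+\beta_i-A_i)\ \le\ \sum_i\sigma_iA_i\ =\ \sum_{m=1}^{\nu}(A_m-A_{m+1})\sum_{i\le m}\sigma_i\ \le\ 0. \tag{3}$$

Define

$$\ell'(z)=\sum_{i\in J}\alpha_iz_i+\sum_{i\notin J}\alpha_i .$$

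The input P(z) has weight $\alpha_iz_i$ on array i. The input Q(z) has weight at least $\alpha_iz_i$ there, and also at least $A_i-\beta_i$. By (3),

$$\ell(P(z))\le\ell'(z)\le\ell(Q(z))\qquad\text{for all } z.$$

Replace ℓ by ℓ′ in every test. The result is a monotone program on z with fan-in ke. By induction on the layers, its state on z lies between the states of the original program on P(z) and Q(z). Its output is therefore g(z). □

**Theorem 15** *Let k ≥ 1, let q be a positive multiple of 256, and put $n=q^{k+2}$ and $f=T_{k+2,q}$.*

*(a) An excitatory machine of width n+k+1 computes $\hat f$ in at most 4n layers.*

*(b) If an excitatory machine of width n+k computes $\hat f$ in t layers, then*

$$\log t\ \ge\ \frac{n^{1/(k+2)}}{1024\,k}-2k.$$

Proof. The tree has at most 2n nodes, so (a) follows from Lemma 12.

For (b), write q = 256q′. We may assume q′ ≥ 2, since otherwise the bound is negative. Lemma 13 gives a threshold program for f with k registers. Fix inputs to neutral values so that

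- each remaining bottom AND keeps 256 variables;
- each remaining OR on the second level keeps all its q children;
- each remaining higher gate keeps q′ children.

Divide the children of each second-level OR into q′ groups of 256. Regard each group as an array whose rows are its ANDs. Lemma 14 applies, with g the dual of $T_{k+1,q'}$. It gives a monotone program for g of fan-in $r=k\lceil\log(2kt)\rceil$.

If r > q′/2, then log t > q′/(2k) − 2 − log k. Otherwise Theorem 5 gives log t ≥ (q′−1)/4 − 3k/2. In both cases log t ≥ q′/(4k) − 2k. □

## 4 2-Layer Excitatory Models

We finish with the comparison from which Ho started, between a wide machine with two layers and a narrow machine with many.

Let $n=2^{16}\nu$, and divide the inputs into 256ν rows of length 256. Let $h_n(x)=1$ when at least ν/2 of the rows consist of ones.

**Theorem 16** *The map $\hat h_n$ is computed by a 2-layer excitatory machine of width n + n/256. For fixed k ≥ 2, the least number of layers in an excitatory machine of width n+k for $\hat h_n$ is between $2^{\Omega(n^{1/k})}$ and $2^{O(n^{1/k}\log n)}$.*

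Proof. The 2-layer machine copies the input, takes the AND of each row, and compares the sum of these ANDs with ν/2.

For the narrow upper bound, apply Lemma 1(b) with D = k+1 and ANDs at the bottom. Substitute the rows for the variables and merge adjacent ANDs. The depth remains k+1, so Lemma 12 gives width n+k.

For the lower bound, group the rows into ν arrays. By Lemmas 13 and 14, a machine of width n+k with t layers yields a monotone program for $\mathrm{MAJ}_\nu$ with k registers, t layers and fan-in O(log 2t). Theorem 9 then gives $\nu=O((\log t+\log n)^k)$. Hence $\log t=\Omega(n^{1/k})$. □

## 5 Conclusion

Without negation, polynomially many layers cannot in general replace even one unit of bounded width. For majority, k gates per layer give the same exponent 1/(k−1) as k levels of unbounded AND and OR gates. For excitatory machines with n+1 outputs, Theorem 15 gives a space hierarchy of the kind Ho asked about, with an exponential gap at width n+k for every fixed k ≥ 1.

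The restriction on signs is necessary for these theorems. All our hard functions have polynomial-size formulas. With negative weights, Barrington's construction computes them in polynomially many layers at width n + O(1), where the constant is absolute.

Valiant's formulas and Lemma 1(a) give polynomial-size monotone circuits of width O(log n) for majority. Corollary 10(b) falls short of this by a factor log log n. Open question: is width Ω(log n) necessary?
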